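# Equilibria and Convergence Time of the Distance-Reciprocity Balanced Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Chen introduced the Distance-Reciprocity Balanced (DRB) game to explain why social networks are navigable. On a large $k$-dimensional torus, with connection preferences restricted to multiples of a fixed $\gamma$, they showed that the only pure Nash equilibria are the random and the navigable small worlds. They also showed that synchronous best responses lead from any non-zero profile to the navigable one within $n$ steps, where $n$ is the diameter.

We strengthen both results, for large $n$ and tradeoff exponents bounded away from $0$ and $\infty$. First, we reduce the convergence time from $n$ to $O((\ln n)^{1/(k-\gamma)})$, and prove a matching lower bound for suitably chosen heterogeneous players. Second, we remove the discretization. On every connected graph of growth dimension $k$, and for every closed strategy set containing $0$ and $k$, each non-zero pure equilibrium lies within $O(1/\ln n)$ of $k$ and has expected greedy delivery time $O(\ln^2 n)$. With strategy set $[0,\infty)$ there are exactly two pure equilibria. On the torus we determine the navigable one up to $O(1/\ln^2 n)$.

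## 1. Introduction

The letter-forwarding experiment of Milgram [1967] indicated that people can find short chains of acquaintances with local information alone. Kleinberg [2000] modeled this by a $k$-dimensional grid in which a node links to another at distance $d$ with probability proportional to $d^{-r}$. Among fixed values of the *connection preference* $r$, only $r=k$ gives polylogarithmic greedy routing. This raises the question of why a population would arrive at that value.

Yang and Chen [2018] answered with a game. Each node chooses its own preference. Its payoff is a power of its mean link length multiplied by the probability that its link is reciprocated. Their main result concerns a large torus and strategies $\{0,\gamma,2\gamma,\dots\}$, where $1/\gamma\ge2$ is a fixed integer. The only pure equilibria are $\mathbf r\equiv0$ and $\mathbf r\equiv k$, and every non-zero profile reaches $\mathbf r\equiv k$ in at most $n$ synchronous best-response steps, $n$ being the diameter. We know of no later improvement of either statement.

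Two questions remain. The first is whether navigability is an artifact of the discretization. The earlier proof weighs $n^\gamma$ against powers of $\ln n$, so it says nothing when players can adjust their preferences finely. The second is how long convergence takes. The proved bound is polynomial in the population size, whereas the simulations of Yang and Chen finish in a few steps.

For the first question, we show that the gap between strategies is unnecessary. For any closed strategy set containing $0$ and $k$, all non-zero pure equilibria lie within $O(1/\ln n)$ of $k$, which preserves Kleinberg's routing bound. With continuous strategies the non-zero equilibrium exists and is unique. In general it differs from $\mathbf r\equiv k$.

For the second question, we show that a region of critical players converts nodes far beyond its boundary. This gives convergence in $O((\ln n)^{1/(k-\gamma)})$ steps in the original game, which is sublogarithmic for $k\ge2$. The exponent cannot be improved when players may have different tradeoff exponents, as Yang and Chen allow.

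Our contributions, all for large $n$ and tradeoff exponents in a fixed compact subinterval of $(0,\infty)$, are therefore:

- **(a)** a classification of pure equilibria without discretization, on connected graphs of fixed growth;
- **(b)** existence and uniqueness of the navigable equilibrium of the continuous game, with an asymptotic formula on the torus;
- **(c)** the order of the worst-case convergence time of the original heterogeneous game.

**Additional related work.** Clauset and Moore [2003], Sandberg and Clarke [2006], and Chaintreau et al. [2008] study rewiring and mobility processes as sources of navigability. Even-Dar and Kearns [2007], Gulyás et al. [2015], Alamdari [2023], and Lenzner and Machaira [2026] study strategic models in which players buy individual links. These works do not address the DRB payoff.

Routing on graphs of fixed growth is studied by Gila et al. [2025]. Yang and Chen remarked, without proof, that most of their results should extend to such spaces. The idea of spreading the critical strategy from neighbor to neighbor is also theirs. Our main estimate uses the near/far splitting that Hedberg [1972] applied to Riesz potentials.

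## 2. Small-World Formation Games

### 2.1 The Small-World Model

Let $G$ be a connected graph with node set $V$, $N=|V|$, graph distance $d$ and diameter $n$. Put $L=\ln n$. We assume that $G$ has *growth dimension* $k$, for a real $k\ge1$. This means that for a constant $A$ its closed balls satisfy
$$A^{-1}\rho^k\le |B(u,\rho)|\le A\rho^k\qquad(u\in V,\ 1\le\rho\le n).$$
The $k$-dimensional torus of side $a$ is an example, with $n=k\lfloor a/2\rfloor$.

The edges of $G$ are the local contacts. A node $u$ with preference $r$ also draws $q\ge1$ independent long-range contacts from the distribution
$$p_u(v,r)=\frac{d(u,v)^{-r}}{c_u(r)},\qquad c_u(r)=\sum_{v\ne u}d(u,v)^{-r}.$$
Greedy routing always forwards a message to a contact closest to the target.

### 2.2 The DRB Payoff

Each node chooses $r_u$ from a closed set $\Sigma\subseteq[0,\infty)$ with $0,k\in\Sigma$. The set may depend on $n$. Against $\mathbf r_{-u}$, strategy $r$ earns
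$$\pi_u(r)=D_u(r)^{\alpha_u}P_u(r),$$
where
$$D_u(r)=\sum_{v\ne u}p_u(v,r)\,d(u,v),\qquad P_u(r)=\sum_{v\ne u}p_u(v,r)\,p_v(u,r_v).$$
The tradeoff exponents $\alpha_u$ are arbitrary numbers in a fixed interval $[\alpha_-,\alpha_+]\subset(0,\infty)$. The *original game* is the case of the torus with $\Sigma=\Sigma_\gamma=\{0,\gamma,2\gamma,\dots\}$, for a fixed integer $1/\gamma\ge2$.

**Conventions.** Every statement is for sufficiently large $n$. Unless stated otherwise, the threshold and all constants depend only on $k,A,\alpha_\pm$. In particular they do not depend on $\Sigma$. For the original game they may also depend on $\gamma$. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to constant factors.

## 3. Properties of the DRB Game

We classify the equilibria in Section 3.1, bound the convergence time in Section 3.2, and prove lower bounds in Section 3.3. Every sketch is backed by a full proof in the appendix.

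### 3.1 Equilibrium Existence and Uniqueness

**Definition (Best response).** A best response of $u$ is a maximizer of $\pi_u$ over $\Sigma$. A *Nash equilibrium* is a pure profile in which every player uses a best response. It is *strict* if these best responses are unique.

Best responses always exist, by Lemma A.2. Put
$$s_n=(2\alpha_++3)\frac{\ln L}{L},\qquad W=\Big[k-\frac KL,\ k+\frac KL\Big],$$
where $K$ is the constant supplied by the following lemma.

**Lemma 3.1.** *There is a constant $K$ such that, in every profile and for all adjacent nodes $u,w$:*

*(a) if $r_w\ge s_n$, every best response of $u$ exceeds $k/2$;*

*(b) if $r_w\ge k/2$, every best response of $u$ lies in the interior of $W$.*

*Proof (Sketch).* No strategy gives probability more than $O(d^{-k})$ to a node at distance $d$. Unusually high reciprocity must therefore come from short distances, and lowering $r$ loses it at an exponential rate. The gain in link length is only polynomial in $(k-r)L$. Appendix B has the full proof. ∎

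When $\Sigma$ has points close to $0$, we must also exclude equilibria made of very small preferences.

**Lemma 3.2.** *There is a constant $s_0\in(0,k/4]$ such that, if $r_v\le s_0$ for all $v\ne u$, then $\pi_u$ is strictly decreasing on $[0,s_0]$.*

*Proof (Sketch).* The logarithmic derivative of $D_u$ is at most $-c$, and that of $P_u$ is $O(s_0)$. See Appendix B. ∎

**Theorem 3.3.** *For every closed $\Sigma$ containing $0$ and $k$:*

*(a) $\mathbf r\equiv0$ is a strict Nash equilibrium, and every other Nash equilibrium lies in $W^V$.*

*(b) In every profile in $W^V$, greedy routing between any two nodes takes $O(\ln^2n)$ expected steps.*

*(c) If $\Sigma\cap W=\{k\}$, the Nash equilibria are exactly $\mathbf r\equiv0$ and $\mathbf r\equiv k$, and both are strict.*

*Proof.* (a) Against the zero profile, $P_u$ is constant and $D_u$ is strictly decreasing by (4). So $\mathbf r\equiv0$ is strict.

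In any other equilibrium, let $w$ have the largest preference. If $r_w\le s_0$, then $w$ prefers $0$ by Lemma 3.2. Hence $r_w>s_0\ge s_n$. By Lemma 3.1(a) and connectivity, all preferences exceed $k/2$. By Lemma 3.1(b), they all lie in $W$.

(b) This is Kleinberg's argument. For $r\in W$, (1) gives $p_u(v,r)\asymp d(u,v)^{-k}/L$. Suppose the current node is at distance $j$ from the target. There are $\Omega(j^k)$ nodes within $j/2$ of the target, all within $2j$ of the current node. So the next step halves the distance with probability $\Omega(1/L)$. The distance decreases at every step, so every step examines fresh links. Finally, $O(L)$ halvings suffice.

(c) Combine (a) with Lemma 3.1(b). ∎

Part (c) extends the theorem of Yang and Chen from fixed $\gamma$ to all granularities $\gamma>K/\ln n$. We next treat continuous strategies. Let
$$\psi(x)=\frac1x-\frac1{e^x-1},\qquad \psi(0)=\frac12.$$
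This is a decreasing bijection from $\mathbb R$ to $(0,1)$.

**Theorem 3.4.** *For $\Sigma=[0,\infty)$ there are exactly two Nash equilibria, $\mathbf r\equiv0$ and a profile $\mathbf r^*\in W^V$. Both are strict. On the torus,*
$$r_u^*=k+\frac{1}{\ln n}\,\psi^{-1}\!\Big(\frac{\alpha_u}{1+\alpha_u}\Big)+O\Big(\frac1{\ln^2n}\Big).$$

*Proof (Sketch).* On $W^V$, the second derivative of $\ln\pi_u$ in $r_u$ is $-\Theta(L^2)$, while the mixed derivatives have total size $O(L)$. The best-response map is thus a contraction. The formula comes from the first-order condition. See Appendix C. ∎

The width of $W$ therefore has the right order. For $\alpha_u=1$ the $1/\ln n$ term vanishes, which is consistent with the small finite-size corrections in the simulations of Yang and Chen.

### 3.2 Convergence under Best Response Dynamics

In a *step*, some set of players switch to best responses to the current profile, with ties broken arbitrarily. A *round* is a block of consecutive steps in which every player moves at least once. In the *synchronous* dynamics all players move in every step.

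**Theorem 3.5.** *Fix $\tau\in(0,k)$ and suppose $\tau\in\Sigma$. Assume that either*

*(i) the dynamics are synchronous and initially some node $w$ has $r_w\ge s_n$, or*

*(ii) the order of moves is arbitrary and initially two adjacent nodes $w,w'$ have preferences at least $s_n$.*

*Then a node at distance $\rho$ from $w$ has its preference permanently in $W$ after*
$$O\Big(\ln\ln n+\frac\rho n(\ln n)^{1/\tau}\Big)$$
*rounds. Here the constants and the threshold on $n$ may also depend on $\tau$.*

*Proof (Sketch).* Let $\ell\asymp nL^{-1/\tau}$. Within three rounds, a converted ball of radius $R\le\ell$ converts the concentric ball of radius $(R^k\ell^\tau)^{1/(k+\tau)}$. The radius reaches $\ell/2$ in $O(\ln L)$ rounds, and then grows by $\Omega(\ell)$ every three rounds. See Appendix D. ∎

**Corollary 3.6.** *In the original game, the synchronous dynamics reach $\mathbf r\equiv k$ from every non-zero profile in $O((\ln n)^{1/(k-\gamma)})$ steps.*

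*Proof.* Take $\tau=k-\gamma$. For large $n$ we have $\gamma\ge s_n$ and $\Sigma_\gamma\cap W=\{k\}$. ∎

In the continuous game any fixed $\tau<k$ is available. Under (i) or (ii), the profile therefore enters $W^V$ within $O((\ln n)^{1/k+\varepsilon})$ rounds, for every fixed $\varepsilon>0$.

### 3.3 Limits on Convergence

**Theorem 3.7.** *Fix $k$ and $\gamma$ in the original game. There are constants $0<\alpha_-<\alpha_+$ with the following property. On every sufficiently large torus there are exponents $\alpha_u\in[\alpha_-,\alpha_+]$ and a non-zero profile from which the synchronous dynamics need $\Omega((\ln n)^{1/(k-\gamma)})$ steps to reach $\mathbf r\equiv k$, however ties are broken.*

*Proof (Sketch).* At long range, a region playing $k-\gamma$ offers more reciprocity than a region playing $k$, so it could speed up the cascade. We prevent large regions of this kind from forming. A sparse set of *scouts* is given smaller exponents, tuned so that each scout leaves $0$ one step before the nodes around it. Those nodes then jump directly to $k$, and the front advances only $O(nL^{-1/(k-\gamma)})$ per step. See Appendix E. ∎

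The next result shows that the seed size $s_n$ in Theorem 3.5 has the right order, and that no choice of exponents gives constant convergence time from a single seed.

**Proposition 3.8.** *(a) If all preferences are at most $\alpha_-\ln L/(2L)$, then $0$ is every player's unique best response.*

*(b) In the original game, starting from a single non-zero node, the synchronous dynamics need at least $\log_2\ln n-O(1)$ steps to reach $\mathbf r\equiv k$.*

The proof is in Appendix F.

### 3.4 Implications

Navigability in the DRB game does not depend on a coarse menu of strategies or on the symmetry of the torus. In any non-zero equilibrium, the players' tastes affect their preferences only at order $1/\ln n$, a scale at which the $O(\ln^2n)$ routing bound still holds. In the continuous game, the random network absorbs all perturbations below a threshold of order $\ln\ln n/\ln n$. A single player above a larger threshold of the same order makes the whole network navigable in polylogarithmically many synchronous steps.

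## 4. Discussion and Future Work

Our lower bound uses exponents that vary with position. When all players share one exponent, the worst-case convergence time of the original game lies between $\log_2\ln n-O(1)$ and $O((\ln n)^{1/(k-\gamma)})$. We have not closed that gap.

For general $\Sigma$, Theorem 3.3 locates all non-zero equilibria but does not count them. We prove existence and uniqueness when $\Sigma\cap W=\{k\}$ and when $\Sigma=[0,\infty)$.

One property of the original game does depend on discretization. Yang and Chen showed that its navigable equilibrium resists all coalitions. In the continuous game, all players gain if they jointly raise their preferences slightly above $\mathbf r^*$ (Appendix C). It would be interesting to know which coalition sizes $\mathbf r^*$ resists.

## Appendix A: Estimates Used Throughout

Fix a node $u$, and write $\alpha=\alpha_u$ and $d=d(u,v)$.

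| Symbol | Meaning |
|---|---|
| $h(r)$ | $\lvert k-r\rvert+1/L$ |
| $E_r$, $\mathrm{Var}_r$ | mean and variance for $v\sim p_u(\cdot,r)$, for any real $r$ |
| $F_u(r)$ | $\sum_{v\ne u}(n/d)^r\,p_v(u,r_v)$, which is positive and non-decreasing in $r$ |
| $Q_u(r)$ | $(N-1)P_u(r)$ |

Let $b=\max\{2,(2A^2)^{1/k}\}$ and $J=\lfloor\log_bn\rfloor$. For $j\ge0$, *shell $j$* is the set of nodes with $b^{j-1}<d\le b^j$. By the growth condition, it has $\Theta(b^{jk})$ nodes for $j\le J$. Shell $J+1$ has $O(b^{Jk})$ nodes, and later shells are empty.

**Lemma A.1.** *With $x_+=\max\{x,0\}$,*
$$c_u(r)\asymp n^{(k-r)_+}/h(r)\qquad(-1\le r\le k+1),\tag{1}$$
$$D_u(r)\asymp n^{1-(r-k)_+}\,h(r)\qquad(0\le r\le k+\tfrac12).\tag{2}$$
*For all $s\ge0$ and $\sigma,\rho>0$, with $C_\sigma=2^kA/(1-2^{-\sigma})$,*
$$p_v(u,s)\le2A\,d^{-k},\qquad\sum_{v:\,d\ge\rho}d^{-k-\sigma}\le C_\sigma\rho^{-\sigma}.\tag{3}$$
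*Moreover,*
$$(\ln D_u)'<0\ \text{ on }[0,\infty),\qquad(\ln D_u)'\le-c\ \text{ on }[0,k/2],\tag{4}$$
$$\pi_u(r)\asymp n^{\alpha-k}\,h(r)^{1+\alpha}F_u(r)\qquad(0\le r\le k).\tag{5}$$

*Proof.* Summing over shells gives $c_u(r)\asymp\sum_{j=0}^Jb^{j(k-r)}$. The largest term is $\Theta(n^{(k-r)_+})$, and the sum exceeds it by a factor $\Theta(\min\{L,1/|k-r|\})$. This proves (1). Then (2) follows from $D_u(r)=c_u(r-1)/c_u(r)$, and (5) follows from $P_u(r)=n^{-r}F_u(r)/c_u(r)$.

Node $v$ gives each node of $B(v,d)\setminus\{v\}$ at least the probability that it gives $u$. There are at least $d^k/(2A)$ such nodes, which proves the first part of (3). For the second part, at most $A(2^{i+1}\rho)^k$ nodes have $2^i\rho\le d<2^{i+1}\rho$. Sum over $i\ge0$.

Finally, $(\ln c_u)'=-E_r\ln d$ and $(\ln c_u)''=\mathrm{Var}_r\ln d$. Hence
$$(\ln D_u)'(r)=-\int_{r-1}^r\mathrm{Var}_t(\ln d)\,dt<0.$$
For $-1\le t\le k/2$, shells $J$ and $J-2$ each have probability $\Omega(1)$ by (1). Their values of $\ln d$ differ by at least $\ln b$, so the variance is $\Omega(1)$. ∎

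**Lemma A.2.** *There is a constant $K_1$ such that $\pi_u(r)<\pi_u(k)$ for all $r\ge k+K_1/L$, in every profile.*

*Proof.* The sum $\sum_vd^{-r}p_v(u,r_v)$ is non-increasing in $r$. So for $r\ge k$,
$$\frac{\pi_u(r)}{\pi_u(k)}\le\Big(\frac{D_u(r)}{D_u(k)}\Big)^\alpha\frac{c_u(k)}{c_u(r)}.$$
For $r=k+x/L\le k+\frac12$, this is at most $C(1+x)^{1+\alpha}e^{-\alpha x}$ by (1) and (2). That is below $1$ once $x$ exceeds a constant. For $r>k+\frac12$, we have $D_u(r)\le D_u(k+\frac12)=O(\sqrt n)$ and $c_u(r)\ge1$. The ratio is then $O(L^{1+\alpha}n^{-\alpha/2})=o(1)$. ∎

Since $\pi_u$ is continuous and $\Sigma$ is closed, best responses exist.

**Lemma A.3.** *In every profile, for $0<\sigma\le\tau\le k$,*
$$F_u(\sigma)\le(1+2AC_\sigma)\,F_u(\tau)^{\sigma/\tau}.\tag{6}$$
*Consequently, for $0\le r\le k$,*
$$\frac{\pi_u(r)}{\pi_u(k)}\le C\,\big(1+(k-r)L\big)^{1+\alpha}\,F_u(k)^{-\min\{1-r/k,\ 1/2\}}.\tag{7}$$

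*Proof.* Let $M>0$. By (3), the nodes with $n/d\le M$ contribute at most $2AC_\sigma M^\sigma$ to $F_u(\sigma)$. The other nodes contribute at most $M^{\sigma-\tau}F_u(\tau)$. Taking $M=F_u(\tau)^{1/\tau}$ gives (6).

For (7), put $\sigma=\max\{r,k/2\}$. Then $F_u(r)\le F_u(\sigma)\le(1+2AC_{k/2})F_u(k)^{\sigma/k}$. Substitute this into (5). ∎

We also need the effect of a single node. Let $d(u,w)=j\ge1$ and $r_w\ge s$, where $0\le s\le k/2$. Suppose that $j=1$ or $r_w\le k+1$. Since $c_w(r_w)\le c_w(s)=O(n^{k-s})$, the term of $w$ alone gives
$$F_u(k)\ge c\,n^s j^{-2k-1}.\tag{8}$$

## Appendix B: Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* (a) By (8), $F_u(k)\ge cn^{s_n}=cL^{2\alpha_++3}$. For $r\le k/2$, (7) then gives $\pi_u(r)/\pi_u(k)=O(L^{-1/2})<1$.

(b) By (a), only $r>k/2$ needs attention. Now (8) gives $F_u(k)\ge n^{k/4}$. For $r=k-x/L\in[k/2,k]$, (7) yields
$$\pi_u(r)/\pi_u(k)\le C(1+x)^{1+\alpha_+}e^{-x/4}.$$
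This is below $1$ for all $x\ge K_2$, where $K_2$ is a constant. Take $K=\max\{K_1,K_2\}$ and apply Lemma A.2. ∎

*Proof of Lemma 3.2.* Suppose $r_v\le s\le k/4$ for all $v\ne u$. Put $y(v)=\ln(n/d)\ge0$. For $0\le r\le k/4$, shell $j$ has probability $O((b^j/n)^{3k/4})$ under $p_u(\cdot,r)$. Therefore, for every center $u$,
$$E_r\big[(1+y)^2e^{ky/4}\big]=O(1).\tag{9}$$

Define
$$\omega(v)=(N-1)p_v(u,r_v)=e^{r_vy(v)}/M_v,$$
where $M_v$ is the average of $(n/d(v,z))^{r_v}$ over $z\ne v$. For $0\le t\le s$ we have $0\le e^{ty}-1\le sye^{ky/4}$. Applying (9) with center $v$ and $r=0$ gives $1\le M_v\le1+Cs$. Hence
$$|\omega-1|\le Cs(1+y)e^{ky/4}.$$
For $0\le r\le s$, (9) now gives
$$Q_u(r)=E_r\omega=1+O(s),\qquad Q_u'(r)=\mathrm{Cov}_r(\omega-1,\,y)=O(s).\tag{10}$$
Together with (4), this gives $(\ln\pi_u)'\le-c\alpha_-+O(s)<0$ on $[0,s]$, when $s=s_0$ is a small enough constant. ∎

## Appendix C: Proof of Theorem 3.4

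By Theorem 3.3, it suffices to study profiles in $W^V$. By Lemma 3.1(b), all best responses to such profiles lie in the interior of $W$.

**Concavity.** For $r\in W$, let $\mu$ be the distribution on $V\setminus\{u\}$ proportional to $d^{-r}p_v(u,r_v)$. Write
$$f(r)=\ln\pi_u(r)=\alpha\ln c_u(r-1)-(1+\alpha)\ln c_u(r)+\ln\sum_{v\ne u}d^{-r}p_v(u,r_v).$$
Then
$$f'=-\alpha E_{r-1}\ln d+(1+\alpha)E_r\ln d-E_\mu\ln d,$$
$$f''=\alpha\,\mathrm{Var}_{r-1}\ln d-(1+\alpha)\mathrm{Var}_r\ln d+\mathrm{Var}_\mu\ln d.$$
For every exponent $t\in W$ we have $d^{-t}\asymp d^{-k}$. This controls the three distributions.

- Under $p_u(\cdot,r-1)$, shell $j$ has probability $O(b^j/n)$. So $\ln d$ has mean $L-O(1)$ and variance $O(1)$.
- Under $p_u(\cdot,r)$, each shell $j\le J$ has probability $\Theta(1/L)$. So $\ln d$ has variance $\Theta(L^2)$.
- Under $\mu$, shell $j$ has probability $O(b^{-jk})$. So $\ln d$ has mean and variance $O(1)$.

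Thus, on $W$,
$$f'(r)=(1+\alpha)E_r\ln d-\alpha L+O(1),\qquad -f''(r)\asymp L^2.\tag{11}$$
The best response $\beta_u(\mathbf r)$ is therefore unique, and it is the zero of $f'$ in $W$.

**Contraction.** Put $g_v=\partial\ln p_v(u,r_v)/\partial r_v$. This equals the mean logarithmic link length of $v$ minus $\ln d(u,v)$, so $|g_v|\le L$. Differentiating $f'$ gives
$$\frac{\partial f'}{\partial r_v}=-\mu(v)\big(\ln d(u,v)-E_\mu\ln d\big)\,g_v.$$
Hence $\sum_{v\ne u}|\partial f'/\partial r_v|\le2L\,E_\mu\ln d=O(L)$. With (11), the mean value theorem gives
$$\|\beta(\mathbf r)-\beta(\mathbf r')\|_\infty\le\frac CL\,\|\mathbf r-\mathbf r'\|_\infty\qquad(\mathbf r,\mathbf r'\in W^V).$$
By Banach's theorem, $\beta:W^V\to W^V$ has exactly one fixed point $\mathbf r^*$. It is a strict equilibrium because best responses are unique.

**The torus.** The number of nodes at distance $j$ is $\xi j^{k-1}+O(j^{k-2})$ for $1\le j<a/2$, where $\xi>0$ depends only on $k$. It is $O(j^{k-1})$ for all $j$. For $r=k+x/L$ with $|x|\le K$, comparing sums with integrals gives
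$$c_u(r)=\xi L\int_0^1e^{-xz}dz+O(1),\qquad\sum_{v\ne u}d^{-r}\ln d=\xi L^2\int_0^1ze^{-xz}dz+O(L).$$
The ratio of the second integral to the first is $\psi(x)$, so $E_r\ln d=L\psi(x)+O(1)$. By (11), the equilibrium satisfies
$$\psi(x)=\frac{\alpha}{1+\alpha}+O(1/L).$$
Now $-\psi'(x)$ is the variance of the density proportional to $e^{-xz}$ on $[0,1]$, so it is bounded away from $0$ on compact sets. Inverting $\psi$ proves the formula. ∎

**Remark (joint deviation).** At $\mathbf r^*$, (11) shows that each $v$ has mean logarithmic link length $\alpha_vL/(1+\alpha_v)+O(1)$. If all preferences increase at unit rate, then $\ln\pi_u$ changes at rate
$$f'(r_u^*)+\sum_v\mu(v)g_v\ge\frac{\alpha_-}{1+\alpha_-}L-O(1)>0.$$
This proves the claim in Section 4.

## Appendix D: Proof of Theorem 3.5

Call a set *settled* if the preferences of its nodes lie in $W$ now and at all later times.

**Starting the cascade.** Case (i) reduces to case (ii) after two steps. After the first step, a neighbor $u$ of $w$ has $k/2<r_u\le k+1$, by Lemmas 3.1 and A.2. Choose a path $u,z,z'$ with $d(u,z')=2$. By (8), both $F_z(k)$ and $F_{z'}(k)$ are $\Omega(n^{k/2})$. By (7), both nodes have preferences above $k/2$ after the second step. Note that $d(w,z)\le2$.

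So let $z,z'$ be adjacent nodes with preferences at least $s_n$. By Lemma 3.1(a), both keep this property forever. Every node of $B(z,1)$ is adjacent to $z$ or $z'$. After one round, these nodes therefore stay above $k/2$. After a second round, $B(z,1)$ is settled by Lemma 3.1(b).

**Growth.** Put $\ell=\delta nL^{-1/\tau}$, where $\delta>0$ is a small constant.

*Claim.* Let $x\in V$, $1\le R\le R'\le n$ and $(R')^{k+\tau}\le R^k\ell^\tau$. If $B(x,R)$ is settled, then $B(x,R')$ is settled three rounds later.

To prove this, take $u\in B(x,R')$. At least $R^k/(2A)$ settled nodes $v\ne u$ lie within $2R'$ of $u$, and each has $p_v(u,r_v)\asymp d^{-k}/L$. From now on, therefore,
$$F_u(\tau)\ge\frac{c\,R^kn^\tau}{L\,(R')^{k+\tau}}\ge c\,\delta^{-\tau}.$$
For $r\le\tau/2$, (5) and (6) give
$$\frac{\pi_u(r)}{\pi_u(\tau)}\le C\,\frac{F_u(\tau/2)}{F_u(\tau)}\le C\,F_u(\tau)^{-1/2}\le C\delta^{\tau/2}.$$
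The constants depend on $\tau$ but not on $\delta$, so we may choose $\delta$ to make the ratio less than $1$.

After one round, all nodes of $B(x,R')$ thus stay above $\tau/2\ge s_n$. Each of them has a neighbor in this ball. By Lemma 3.1, they stay above $k/2$ after a second round, and in $W$ after a third. The claim follows.

**First phase.** Let $\theta=k/(k+\tau)$, $R_0=1$ and $R_{i+1}=R_i^\theta\ell^{1-\theta}$. The claim applies to each pair $R_i,R_{i+1}$, and $\ln(\ell/R_i)=\theta^i\ln\ell$. So $B(z,\ell/2)$ is settled after $O(\ln L)$ rounds.

**Second phase.** Let $R_*=2^{-(k+\tau)/\tau}\ell\le\ell/2$. The claim applies with $R=R_*$ and $R'=2R_*$. Hence, if $B(x,R_*)$ is settled, then three rounds later so is $B(x',R_*)$ for every $x'$ with $d(x,x')\le R_*$. Following a shortest path from $z$, we settle any node at distance $\rho$ from $w$ within a further
$$3\Big\lceil\frac{\rho+2}{\lfloor R_*\rfloor}\Big\rceil=O\Big(1+\frac\rho nL^{1/\tau}\Big)$$
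rounds. ∎

## Appendix E: Proof of Theorem 3.7

Put $\tau=k-\gamma$, so that $\tau\ge k/2\ge\gamma$. In this appendix constants depend only on $k$ and $\gamma$. On the torus, $D=D_u$ does not depend on $u$.

**Geometry.** Let $X(u)=\min\{u_1,a-u_1\}$, where $u_1\in\{0,\dots,a-1\}$ is the first coordinate of $u$. Set
$$m=\lceil L^{11k}\rceil,\qquad\Delta=m\Big\lceil\frac{nL^{-1/\tau}}{m}\Big\rceil,\qquad\varphi=nL^{-5},\qquad T=\Big\lfloor\frac{\kappa n}{\Delta}\Big\rfloor.$$
The constant $\kappa\in(0,1/(4k))$ is chosen below. We have $\Delta\sim nL^{-1/\tau}$, $\varphi=o(\Delta)$ and $T=\Theta(L^{1/\tau})$. Define the slabs, their fringes and the scouts by
$$I_t=\{X\le t\Delta\},\qquad Y_t=\{t\Delta<X\le t\Delta+\varphi\},\qquad Z=\{u: m\text{ divides }X(u)\}.$$
Then $|Y_t|=O(NL^{-5})$, $|Z|=O(N/m)$, $|I_{T+2}|=O(\kappa N)$ and $I_{T+2}\ne V$.

**Reciprocity from a slab.** For $t\ge0$ and $u\notin I_{t+1}$, let
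$$H_u^t(r)=(N-1)\sum_{v\in I_t}p_u(v,r)\,p_v(u,k).$$
All distances in this sum exceed $\Delta$. By (1), the contribution of $v$ is $\Theta(n^rd^{-r-k}/L)$ for $r\le\tau$, and $\Theta(n^kd^{-2k}/L^2)$ for $r=k$. So (3) gives
$$H_u^t(\tau)\le C_1,\qquad H_u^t(r)=o(1)\ \ (r\in\Sigma_\gamma,\ r<\tau),\qquad H_u^t(k)=O(L^{k/\tau-2})=O(1).\tag{12}$$
For $r=0$ we first use $d^{-k}\le(n/d)^{\gamma/2}d^{-k}$.

Suppose $1\le t\le T$ and $u\in I_{t+2}\setminus I_{t+1}$. Then $I_t\setminus I_{t-1}$ has at least $\Delta^k$ nodes within distance $(k+2)\Delta$ of $u$. Since $(n/\Delta)^\tau\sim L$,
$$H_u^t(\tau)-H_u^{t-1}(\tau)\ge c_1.\tag{13}$$
The constants $c_1\in(0,1]$ and $C_1$ do not depend on $\kappa$.

**The exponents.** Let $\lambda=D(0)/D(\tau)$. By (2) and (4), $1+c\le\lambda\le C$. Define $\alpha_u$ by
$$\lambda^{\alpha_u}=\begin{cases}1+H_u^t(\tau)-c_1/2&\text{if }u\in Z\cap(I_{t+2}\setminus I_{t+1})\text{ with }1\le t\le T,\\ 2+C_1&\text{otherwise.}\end{cases}$$
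These values lie in $[1+c_1/2,\ 2+C_1]$. So all $\alpha_u$ lie in a fixed interval $[\alpha_-,\alpha_+]\subset(0,\infty)$, independent of $\kappa$ and $n$. Note that $\pi_u(\tau)-\pi_u(0)$ has the sign of $Q_u(\tau)-\lambda^{\alpha_u}Q_u(0)$.

**The invariant.** At time $1$, let the nodes of $I_1\cup(Z\cap I_2)$ play $k$, and let all others play $0$. By Lemma A.2, no preference ever exceeds $k$. We show that at each time $t=1,\dots,T+1$:

1. every node of $I_t$ plays $k$;
2. every scout in $I_{t+1}$ plays a non-zero strategy;
3. every node outside $U_t=I_t\cup Y_t\cup(Z\cap I_{t+1})$ plays $0$.

Since $U_{T+1}\subseteq I_{T+2}\ne V$, this proves the theorem. The invariant holds at time $1$. Assume it at time $t\le T$, and consider a best response of a node $u$.

**Nodes in $I_{t+1}$.** There is a scout $w\ne u$ in $I_{t+1}$ with $d(u,w)\le m$, and $\gamma\le r_w\le k$. By (8), $F_u(k)\ge n^{\gamma/2}$. For every $r\le\tau$, (7) gives
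$$\pi_u(r)/\pi_u(k)=O\big(L^{1+\alpha_+}n^{-\gamma^2/(2k)}\big)<1.$$
So $u$ chooses $k$. This proves item 1 at time $t+1$.

**Reciprocity outside $I_{t+1}$.** For $u\notin I_{t+1}$ we split $Q_u(r)$ into five parts. By (3), a node at distance $d$ contributes $O(Nd^{-2k})$.

- The slab $I_t$ contributes $H_u^t(r)$.
- The fringe $Y_t$ is at distance at least $\Delta/2$. It contributes $O(L^{2k/\tau-5})=o(1)$.
- The remaining scouts of $U_t$ at distance more than $\varphi$ contribute $O(L^{10k}/m)=o(1)$.
- The scouts of $U_t$ at distance at most $\varphi$ contribute some $\nu(r)\ge0$. This vanishes unless $u\in Y_{t+1}$.
- The nodes outside $U_t$ contribute $1-\sum_{v\in U_t}p_u(v,r)$.

For $r\le\tau$ we have $p_u(v,r)=O(n^{-k}(n/d)^\tau)$. The nodes within distance $\kappa^{1/k}n$ of $u$ therefore have total probability $O(\kappa^{\gamma/k})$. The more distant nodes of $U_t$ have total probability $O(\kappa\cdot\kappa^{-\tau/k})=O(\kappa^{\gamma/k})$.

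Hence, for any constant $\zeta>0$, we can choose $\kappa$ so that for large $n$, by (12),
$$\begin{aligned}|Q_u(r)-1-\nu(r)|&\le\zeta\qquad(r\in\Sigma_\gamma,\ r<\tau),\\ |Q_u(\tau)-1-H_u^t(\tau)-\nu(\tau)|&\le\zeta,\\ Q_u(k)&\le C+\nu(k).\end{aligned}\tag{14}$$
Using (4), fix $\zeta$ so small that
$$\zeta(3+C_1)<\frac{c_1}2\qquad\text{and}\qquad\frac{1+\zeta}{1-\zeta}<\Big(\frac{D(0)}{D(\gamma)}\Big)^{\alpha_-}.$$

**Scouts in $I_{t+2}\setminus I_{t+1}$.** For $d\le\varphi$ we have $p_u(v,\tau)/p_u(v,0)\ge cL^{5\tau}\ge\lambda^{\alpha_u}$. Thus $\nu(\tau)\ge\lambda^{\alpha_u}\nu(0)$. By (14) and the definition of $\alpha_u$,
$$Q_u(\tau)-\lambda^{\alpha_u}Q_u(0)\ge c_1/2-\zeta(1+\lambda^{\alpha_u})>0.$$
So $0$ is not a best response. Together with item 1, this proves item 2 at time $t+1$.

**Nodes outside $U_{t+1}$.** Here $\nu\equiv0$. We also have
$$\lambda^{\alpha_u}\ge1+H_u^t(\tau)+c_1/2.$$
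This is clear if $\lambda^{\alpha_u}=2+C_1$. Otherwise $u$ is a scout in $I_{t'+2}\setminus I_{t'+1}$ with $t<t'\le T$, and it follows from (13) and $H_u^{t'-1}(\tau)\ge H_u^t(\tau)$. We compare $0$ with each other strategy using (14).

- For $r=\tau$, we have $\lambda^{\alpha_u}Q_u(0)-Q_u(\tau)\ge c_1/2-\zeta(1+\lambda^{\alpha_u})>0$.
- For $0<r<\tau$, we have $\pi_u(r)/\pi_u(0)\le\frac{1+\zeta}{1-\zeta}\,(D(\gamma)/D(0))^{\alpha_-}<1$.
- For $r=k$, (2) gives $\pi_u(k)/\pi_u(0)=O(L^{-\alpha_-})<1$.

So $0$ is the unique best response. This proves item 3 and completes the induction. ∎

## Appendix F: Proof of Proposition 3.8

(a) Put $s=\alpha_-\ln L/(2L)$. By Lemmas 3.2 and A.2, it suffices to show $\pi_u(r)<\pi_u(0)$ for $s_0\le r\le k+K_1/L$. In the notation of Appendix B we have $\omega\le e^{sy}$. Hence
$$Q_u(r)\le E_re^{sy}=\frac{n^sc_u(r+s)}{c_u(r)}\le n^s,$$
while $Q_u(0)=1+o(1)$ by (10). Let $\varepsilon>0$ be a small constant.

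- If $r\ge k-2s$, then $Q_u(r)\le L^{\alpha_-/2}$ and $D_u(r)/D_u(0)=O(\ln L/L)$. The payoff ratio is $o(1)$.
- If $k-\varepsilon\le r<k-2s$, then $Q_u(r)=O(h(r)/h(r+s))=O(1)$ by (1), and $D_u(r)/D_u(0)=O(\varepsilon)$. Fix $\varepsilon$ so that the payoff ratio is below $1$.
- If $s_0\le r<k-\varepsilon$, shell $j$ has probability $O((b^j/n)^\varepsilon)$. So $Q_u(r)\le1+sE_r[ye^{\varepsilon y/2}]=1+o(1)$. By (4), $D_u(r)/D_u(0)\le e^{-cs_0}$, so the payoff ratio is again below $1$.

(b) Suppose all non-zero nodes lie in $B(z,R)$, where $1\le R\le n$. Let $d(u,z)\ge M\sqrt{nR}$, for a constant $M\ge2$. Every node of the ball is at distance at least $\frac M2\sqrt{nR}$ from $u$. By (3) and $Nd^{-k}=\Omega(1)$, for every $r\ge0$,
$$|Q_u(r)-1|\le\sum_{v\in B(z,R)}p_u(v,r)\,\big|(N-1)p_v(u,r_v)-1\big|\le C\sum_{v\in B(z,R)}Nd^{-2k}=O(M^{-2k}).$$
For $r\ge\gamma$, (4) gives $D_u(r)/D_u(0)\le e^{-c\gamma}$. So $u$ stays at $0$ if $M$ is large enough.

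By induction, after $t$ steps all non-zero nodes lie within distance $M^2n^{1-2^{-t}}$ of the initial node $z$. Some node is at distance at least $n/2$ from $z$. Convergence therefore requires $2^{-t}L\le\ln(2M^2)$, that is, $t\ge\log_2L-O(1)$. ∎
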